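# On the Worst-Case Distance Between Optimal Averaged Hausdorff Archives and the Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a circularly convex Pareto front, the best archive of $m$ points for the averaged Hausdorff distance $\Delta_2$ has been obtained by minimizing the inverted generational distance $\mathsf{IGD}_2$ alone. Its points miss the front by a distance of order $m^{-2}$.

We determine how far these two properties extend to $\Delta_p$, $p\ge1$, for problems with $k$ objectives, a compact image, and a front that has positive $(k-1)$-dimensional area near each of its points. No smoothness is assumed. If $p\le k-1$, the optimal $\Delta_p$- and $\mathsf{IGD}_p$-archives coincide for all large $m$ on every such front, but the largest distance of an archive point from the front may tend to zero arbitrarily slowly. If $p>k-1$, there are fronts on which no large archive is optimal for both indicators, and the worst-case order of the largest distance for $\Delta_p$ is exactly $m^{1/p-1/(k-1)}$. The two lower bounds on the distance hold for infinitely many $m$. All examples are subsets of a sphere. They are disconnected for $k=2$ and are connected fronts of convex problems for $k\ge3$.

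**Keywords:** Multi-objective optimization · Averaged Hausdorff distance · Optimal archives · Lower bounds · Quantization

## 1 Introduction

A quality indicator is best understood through the finite approximations of the Pareto front, or archives, that it rates highest. Such archives have been studied for the dominated hypervolume [1] and for the averaged Hausdorff distance $\Delta_p=\max(\mathsf{GD}_p,\mathsf{IGD}_p)$ introduced in [2]. With two objectives, optimal $\Delta_p$-archives lie on the front if it is concave [3].

Rudolph, Schütze and Trautmann [4] showed that they leave a circularly convex front. Their method is to minimize $\mathsf{IGD}_2$ and then to check that the minimizer satisfies $\mathsf{GD}_2\le\mathsf{IGD}_2$. The check is numerical for archive sizes $m>2$, and the computed distances from the front decay like $m^{-2}$. This fast decay is their argument for using $\Delta_p$ in benchmarks. They leave other fronts and three objectives open. The later numerical study [5] treats three objectives but confines the archives to the front, where $\Delta_p$ reduces to $\mathsf{IGD}_p$.

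Minimizing $\mathsf{IGD}_p$ is an optimal quantization problem [6]. The asymptotics of the optimal *value* are known for a wide class of rectifiable measures [7], but they do not locate individual points. The closest results on individual points are due to Gruber [8] and to Graf, Luschgy and Pagès [9]. They bound the size of all cells under regularity assumptions that exclude thin peaks of the support.

Here we ask how far the method and the conclusion of [4] hold without such assumptions. Let there be $k=n+1$ objectives, let their image be compact, and let the front have positive $n$-dimensional area near each of its points. The answer changes at $p=n$.

| | $1\le p\le n$ | $p>n$ |
|---|---|---|
| Does minimizing $\mathsf{IGD}_p$ give the optimal $\Delta_p$-archives? | Yes, on every front, for all large $m$ | On some fronts, for no large $m$ |
| Largest distance of a point of an optimal $\Delta_p$-archive from the front | $o(1)$ | $O(m^{1/p-1/n})$ |
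| Lower bound on some front, for infinitely many $m$ | any prescribed null sequence | $c\,m^{1/p-1/n}$ |

Thus the method of [4] is valid for large archives with three objectives and $p=2$, which is exactly the borderline case. It fails for every $p>2$, even on a convex three-objective problem. On a closed subset of the quarter circle of [4], the rate $m^{-2}$ for $p=2$ deteriorates to $m^{-1/2}$. The positive statements rest on one inequality: for optimal $\mathsf{IGD}_p$-archives, the *sum* of the $n$-th powers of all distances from the front tends to zero.

Section 2 collects geometric facts and Sect. 3 fixes the indicators. The upper bounds are proven in Sect. 4, the examples are constructed in Sect. 5, and Sect. 6 concludes.

## 2 Mathematical Preliminaries

Throughout, $k\ge2$, $n=k-1$ and $1\le p<\infty$. The norm is Euclidean and $B(x,r)$ is a closed ball. All objectives are minimized, and their image $Z=f(X)\subset\mathbb R^k$ is compact. Let $F\subseteq Z$ be the Pareto front, replaced by its closure if necessary, and let $\sigma$ be the $n$-dimensional Hausdorff measure restricted to $F$. We always assume that $F$ is *nondegenerate*:
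$$\sigma(B(x,r))>0\quad\text{for all }x\in F,\ r>0 .$$
Positive constants $c,C$ may change from line to line. They may depend on the problem and on $p$, but never on the archive or its size. A constant is *universal* if it depends only on $k$ and $p$.

The next two lemmas are standard. See [10] for the theorems used in their proofs. Let $e=(1,\dots,1)/\sqrt k$ and let $\pi$ be the orthogonal projection onto $e^\perp$.

**Lemma 1.** *The front lies in the graph of a $\sqrt k$-Lipschitz function on $e^\perp$. Hence $\sigma(B(x,r))\le Cr^n$ for every ball, and every $r$-separated subset of $F$ has at most $C(1+\operatorname{diam}F/r)^n$ points, with universal $C$.*

*Proof.* The difference $v=\pi v+he$ of two points of $F$ has a nonnegative and a nonpositive coordinate. Therefore $|h|\le\sqrt k\,\|\pi v\|$. McShane's theorem extends the resulting function from $\pi F$ to $e^\perp$. Both estimates follow by projection. □

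Let $0<\varepsilon<1$. A pair $(z,r)$ with $z\in F$ and $r>0$ is *$\varepsilon$-flat* if there is a hyperplane $P$ such that every point of $F\cap B(z,3r)$ is within $\varepsilon r$ of $P$, and every point of $P\cap B(z,3r)$ is within $\varepsilon r$ of $F$.

**Lemma 2.** *Fix $\varepsilon$. Let $U_s\subset e^\perp$ be the union of the open discs with center $\pi z$ and radius $r$, over all pairs $(z,r)$ with $r<s$ that are not $\varepsilon$-flat. Then its Lebesgue measure $|U_s|$ tends to zero as $s\to0$.*

*Proof.* The sets $U_s$ are bounded, open and nested, so it suffices to show that their intersection is null. The intersection lies in the closed set $\pi F$. By the theorems of Lebesgue and Rademacher, almost every $\xi\in\pi F$ is a density point of $\pi F$ at which the function of Lemma 1 is differentiable.

Let $x\in F$ lie over such a point and let $P$ be the tangent plane at $x$. Inside $B(x,(3+\sqrt{k+1})r)$, each point of $F$ is within $o(r)$ of $P$ and each point of $P$ is within $o(r)$ of $F$. This ball contains $B(z,3r)$ whenever $z\in F$ and $\|\pi z-\xi\|<r$. Thus $\xi\notin U_s$ for small $s$. □

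## 3 Averaged Hausdorff Distance

We use the continuous form of the indicator from [3, 4], with area in place of arc length.

**Definition 1.** *An* archive *of size $m$ is a list $Y\in Z^m$. Put $\delta(y)=d(y,F)$, $\rho(x)=d(x,Y)$ and $E(Y)=\int\rho^p\,d\sigma$. Then*
$$\mathsf{GD}_p(Y)=\Big(\frac1m\sum_{y\in Y}\delta(y)^p\Big)^{1/p},\qquad \mathsf{IGD}_p(Y)=\Big(\frac{E(Y)}{\sigma(F)}\Big)^{1/p},$$
*and $\Delta_p(Y)$ is the larger of these numbers. The* deviation *of $Y$ is $D(Y)=\max_{y\in Y}\delta(y)$.*

Optimality always refers to archives of the same size $m\ge2$. Optimal archives exist by compactness. We write $\Delta_p^*(m)$ for the minimum of $\Delta_p$.

**Lemma 3.** *Every archive has $\mathsf{IGD}_p\ge c\,m^{-1/n}$. Some archive contained in $F$ has $\Delta_p\le C\operatorname{diam}(F)\,m^{-1/n}$, with universal $C$.*

*Proof.* By Lemma 1, $m$ balls of radius $c\,m^{-1/n}$ cover at most half of the measure if $c$ is small. For the second claim take a maximal $C\operatorname{diam}(F)\,m^{-1/n}$-separated subset of $F$ and fill it up with points of $F$. □

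**Definition 2.** *An archive is* stable *if $\mathsf{IGD}_p$ cannot be decreased by replacing one member with a point of $F$.*

This is the single-swap optimality used in local search for clustering [11]. Every optimal $\mathsf{IGD}_p$-archive is stable.

The *cell* of a member $y$ is the compact set $V(y)=\{x\in F:\|x-y\|=\rho(x)\}$. Breaking ties gives a Borel partition of $F$ into sets $W(y)\subseteq V(y)$. Let $\ell(y)$ be the distance from $y$ to the nearest other member, and let
$$G=\sup_{z\in F}\big(E(Y)-E(Y\cup\{z\})\big)$$
be the largest gain from an additional point. The next lemma adapts the two micro–macro inequalities of [9, Propositions 2.1 and 2.2] to stable archives.

**Lemma 4.** *Let $Y$ be stable. Then:*

*(a) $r^p\,\sigma(B(z,r/4))\le2^pG$ whenever $z\in F$ and $0<r\le\rho(z)$.*

*(b) For every member $y$,*
$$0<G\le\int_{W(y)}\big[(\|x-y\|+\ell(y))^p-\|x-y\|^p\big]\,d\sigma(x).$$
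*In particular, the members are distinct and all $W(y)$ have positive measure.*

*Proof.* (a) On $B(z,r/4)$, adding $z$ lowers the integrand of $E$ by at least $(3r/4)^p-(r/4)^p\ge(r/2)^p$.

(b) Part (a) and nondegeneracy give $G>0$. Let $Y'$ be $Y$ without $y$, and let $z\in F$. By stability, and since $\min(a',b)-\min(a,b)\le a'-a$ for $a\le a'$,
$$E(Y)-E(Y\cup\{z\})\le E(Y'\cup\{z\})-E(Y\cup\{z\})\le E(Y')-E(Y).$$
Deleting $y$ changes $\rho$ on $F$ only within $W(y)$, and there by at most $\ell(y)$. □

## 4 Bounds for Arbitrary Fronts

We first bound the generational distance of any stable archive in Sect. 4.1. The bound is applied to the minimizers of $\mathsf{IGD}_p$ in Sect. 4.2. A comparison of the two indicators in Sect. 4.3 gives the results for $\Delta_p$.

### 4.1 Averaged Generational Distance of Stable Archives

Members that are far from the front cannot be close to each other.

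**Lemma 5.** *There is a universal $\kappa\in(0,1]$ such that $\ell(y)\ge\kappa\,\delta(y)$ for every member of a stable archive.*

*Proof.* We may assume $0<\ell(y)\le\delta(y)$. Split $W(y)$ into the shells $R\le\|x-y\|<2R$ with $R=2^j\delta(y)$, $j\ge0$. Each shell is covered by a universal number of balls of radius $R/4$ centered in the shell. At these centers $\rho\ge R$, so the shell has measure at most $CGR^{-p}$ by Lemma 4(a). Lemma 4(b) now yields
$$G\le\sum_R p(3R)^{p-1}\ell(y)\cdot CGR^{-p}\le C'G\,\frac{\ell(y)}{\delta(y)}$$
with universal $C'$. Divide by $G$. □

A volume count based on Lemma 5 would bound $\sum\delta(y)^n$ only by $O(\log m)$, which is too weak for $p=n$. To do better, we group the members so that each group is seen in well separated directions from one point of the front.

**Theorem 1.** *Every stable archive satisfies*
$$\sum_{y\in Y}\delta(y)^n\le C(\operatorname{diam}F)^n$$
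*with universal $C$. For a fixed problem the sum tends to zero as $m\to\infty$, uniformly over the stable archives of size $m$.*

*Proof.* All constants in this proof are universal. Some member has $\delta(y)\le\operatorname{diam}F$, since otherwise any replacement by a point of $F$ would be an improvement. Hence $\rho\le2\operatorname{diam}F$ on $F$.

*Step 1: groups.* For each member choose $x_y\in V(y)$ farthest from $y$, and put $R(y)=\|x_y-y\|=\rho(x_y)$. Then $R(y)>0$ and $R(y)\ge\delta(y)$. We proceed as in Vitali's covering lemma. Take an unassigned member $y_0$ with largest $R(y_0)$, and set $z=x_{y_0}$ and $r=R(y_0)$. The *group* $(z,r)$ consists of all unassigned $y$ with $\|x_y-z\|\le r/10$. Repeat until every member is assigned.

Distinct groups satisfy $\|z-z'\|>(r+r')/20$. By Lemma 1, the discs in $e^\perp$ with centers $\pi z$ and radii $r/(20\sqrt{k+1})$ are disjoint. Therefore
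$$\sum_{\text{groups}}r^n\le C(\operatorname{diam}F)^n.\tag{1}$$

*Step 2: one group.* Take $z$ as the origin. Since $\rho(z)=r$, each member of the group has $r\le\|y\|\le1.1r$. For two members $y,y'$ of the group, $\|y-x_y\|\le\|y'-x_y\|$ implies
$$\|y\|^2-\|y'\|^2\le2\langle x_y,y-y'\rangle\le\frac r5\|y-y'\|.$$
By symmetry, $\big|\|y\|-\|y'\|\big|\le\|y-y'\|/10$. With $\hat y=y/\|y\|$ it follows that
$$0.9\,\|y-y'\|\le1.1\,r\,\|\hat y-\hat y'\|.$$
By Lemma 5, the balls $B(\hat y,\kappa\delta(y)/(3r))$ cut disjoint caps out of the unit sphere. Their radii are at most $1/3$, so their areas are at least $c(\delta(y)/r)^n$. Hence
$$\sum_{y\text{ in the group}}\delta(y)^n\le Cr^n.\tag{2}$$
Together with (1), this proves the first claim.

*Step 3: flat groups.* Suppose that $(z,r)$ is $\varepsilon$-flat with hyperplane $P$. Let $y$ be in the group, let $q$ be its projection onto $P$, and put $\eta=\|y-q\|$. Since $q\in B(z,3r)$, there is $q'\in F$ with $\|q-q'\|\le\varepsilon r$.

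Replacing $y$ by $q'$ is no improvement, so some $x\in V(y)$ has $\|x-y\|\le\|x-q'\|\le\|x-q\|+\varepsilon r$. Also $\|x-y\|\le r$, whence $x\in B(z,3r)$ and $d(x,P)\le\varepsilon r$. Consequently
$$\eta^2-2\eta\varepsilon r\le\|x-y\|^2-\|x-q\|^2\le2\varepsilon r^2 .$$
This gives $\eta\le3\sqrt\varepsilon\,r$ and $\delta(y)\le4\sqrt\varepsilon\,r$. Moreover, $\hat y$ is within $4\sqrt\varepsilon$ of the hyperplane through $z$ parallel to $P$. All caps of Step 2 therefore lie in a band of area at most $C\sqrt\varepsilon$. The right side of (2) improves to $C\sqrt\varepsilon\,r^n$.

*Step 4: the limit.* Since $Z$ is bounded, $\min_y\ell(y)\to0$ uniformly as $m\to\infty$. Thus $G\to0$ by Lemma 4(b). Fix $s>0$. Compactness and nondegeneracy give $\inf_{z\in F}\sigma(B(z,s/4))>0$, so Lemma 4(a) shows that $\rho<s$ on $F$ for large $m$. The disjoint discs of the groups that are not $\varepsilon$-flat then lie in $U_s$. Hence
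$$\sum_{y\in Y}\delta(y)^n\le C\sqrt\varepsilon\,(\operatorname{diam}F)^n+C|U_s|.$$
By Lemma 2, choosing first $\varepsilon$ and then $s$ makes this arbitrarily small. □

### 4.2 Optimal Archives for the Averaged Inverted Generational Distance

Put $\lambda_m=m^{-1-p/n}$. The following is an analogue of [9, Proposition 2.3].

**Lemma 6.** *Let $Y$ be stable and optimal for $\mathsf{IGD}_p$ or for $\Delta_p$. For large $m$ we have $c\lambda_m\le G\le C\lambda_m$. If $\operatorname{diam}F\le2$, then $C$ is universal.*

*Proof.* By Lemma 3 there is a set $S\subset F$ of at most $Cm$ points with $E(S)\le E(Y)/2$. The gain from adding all of $S$ is at most the sum of the single gains. Hence $|S|\,G\ge E(Y)/2\ge c\,m^{-p/n}$.

For the upper bound let $s=C_1m^{-1/n}$. Theorem 1 bounds the number of members with $\delta(y)>s/4$ by $C(\operatorname{diam}F/s)^n$. The members with $\delta(y)\le s/4$ and $\ell(y)>s$ have $s/2$-separated nearest points on $F$. By Lemma 1, at most $m/4$ members have $\ell(y)>s$ once $C_1$ and $m$ are large. By Markov's inequality some member satisfies
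$$\ell(y)\le s,\qquad\sigma(W(y))\le\frac{4\sigma(F)}m,\qquad\int_{W(y)}\rho^p\,d\sigma\le\frac{4E(Y)}m .$$
Lemma 3 gives $E(Y)\le Cm^{-p/n}$, so Lemma 4(b) yields $G\le C\lambda_m$. The constants in this paragraph depend only on $k$, $p$ and an upper bound for $\operatorname{diam}F$. □

**Theorem 2.** *Let $D_m$ be the largest deviation of an optimal $\mathsf{IGD}_p$-archive of size $m$. Then:*

*(a) $D_m\to0$, and these archives satisfy $\mathsf{GD}_p=o(m^{-1/\max(p,n)})$ uniformly.*

*(b) For every $b>n$ there are infinitely many $m$ with $D_m\le(\log m)^{-1/b}$.*

*Proof.* (a) Apply Theorem 1. Use $\mathsf{GD}_p\le\mathsf{GD}_n$ if $p\le n$, and $\sum\delta(y)^p\le(\sum\delta(y)^n)^{p/n}$ if $p>n$.

(b) Fix $s\in(0,1]$ and a cover of $F$ by at most $Cs^{-n}$ Borel sets of diameter at most $s/4$. Let $m$ be large enough for Lemma 6, and let a member of an optimal archive have $\delta(y)>s$. Lemmas 4(b) and 6 give $\sigma(W(y))\ge c\lambda_m$. Thus some set $Q$ of the cover meets $W(y)$ and has $\sigma(Q)\ge c\lambda_ms^n$. Since $\rho>s$ on $W(y)$, Lemmas 4(a) and 6 also give $\sigma(Q)\le C\lambda_ms^{-p}$.

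For a given $Q$, these inequalities confine $m$ to an interval of the form $[m',Cs^{-n}m']$. Therefore
$$\sum_{m:\,D_m>s}\frac1m\le Cs^{-n}\log\frac2s .$$
If (b) were false, the choice $s=(\log M)^{-1/b}$ would give $\log M-C\le C(\log M)^{n/b}\log\log M$ for all large $M$. This is impossible. □

Part (b) shows that arbitrarily slow convergence can only be expected along a subsequence of sizes.

### 4.3 Optimal Averaged Hausdorff Archives

**Theorem 3.** *Let $Z$ be compact and let $F$ be nondegenerate.*

*(a) If $p\le n$, then for all large $m$ the optimal $\Delta_p$-archives are exactly the optimal $\mathsf{IGD}_p$-archives. They satisfy $\mathsf{GD}_p/\mathsf{IGD}_p\to0$ and $D(Y)\to0$.*

*(b) If $p>n$, every optimal $\Delta_p$-archive satisfies $D(Y)\le C\,m^{1/p-1/n}$.*

*Proof.* (a) By Theorem 2(a) and Lemma 3, the minimizers of $\mathsf{IGD}_p$ have $\mathsf{GD}_p/\mathsf{IGD}_p\to0$. For large $m$ their $\Delta_p$-value is thus the minimum of $\mathsf{IGD}_p$. Since $\Delta_p\ge\mathsf{IGD}_p$ for every archive, the two sets of minimizers agree.

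(b) Use $D(Y)^p\le m\,\Delta_p^*(m)^p$ and Lemma 3. □

The estimate in (b) allows a single member to account for all of $\mathsf{GD}_p$. We shall see that its order is nevertheless best possible.

## 5 Construction of Worst-Case Fronts

Our fronts are pieces of a sphere that become very thin near one point, the *tip*. They are defined in Sect. 5.1. In Sect. 5.2 we show that only a few members serve the thin part, so that curvature pulls one of them far from the front. Two choices of the width, in Sects. 5.3 and 5.4, give the lower bounds.

### 5.1 Cusps on the Sphere

Use orthonormal coordinates $(t,u,h)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R$, with $h$ along $e$, and write $\xi=(t,u)$. For $k=2$ there is no $u$. The lower unit hemisphere is the graph of $g(\xi)=-\sqrt{1-\|\xi\|^2}$. Put
$$T=\frac1{4k},\qquad\nu=\max(n-1,1),\qquad t_i=\frac T{\sqrt i}.$$
The numbers $t_2,t_3,\dots$ are called *nodes*.

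**Definition 3.** *A* width *is a nondecreasing 1-Lipschitz function $w$ on $[0,T]$ such that $w(0)=0$, $w>0$ on $(0,T]$, and $Tt^2-w(t)$ is convex. Let*
$$\Omega=\{(t,u):0\le t\le T,\ \|u\|\le w(t)\}\qquad\text{if }k\ge3,$$
$$\Omega=\{0\}\cup\bigcup_{i\ge1}\Big[t_{i+1},\ t_{i+1}+\int_{t_{i+1}}^{t_i}w\Big]\qquad\text{if }k=2.$$
*Let $F$ be the graph of $g$ over $\Omega$. The* cusp problem *of width $w$ is to minimize the $k$ original coordinates over*
$$Z=\{y\in\mathbb R^k:\ x\le y\le0\text{ componentwise for some }x\in F\}.$$

The set $\Omega$ lies in the ball $\|\xi\|\le1/(2k)$. On this ball $g$ is 1-Lipschitz, its Hessian has eigenvalues in $[1,2]$, and its graph lies in the open negative orthant. Points of the unit sphere in this orthant do not dominate each other, so $F$ is the Pareto front of the compact set $Z$. The set $Z$ lies in the unit ball and is star-shaped about $0$. For $k=2$, translation by $(1,1)$ turns $F$ into a subset of the quarter circle of [4].

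**Lemma 7.** *Let $S\subseteq F$ lie in a ball of radius $s$. If $k=2$, let $S$ also lie in one component of $F$. Then $\operatorname{conv}S\subseteq Z$, and $\delta\le2s^2$ on $\operatorname{conv}S$. In particular, $Z$ is convex for $k\ge3$.*

*Proof.* Let $y=(\bar\xi,\bar h)$, with $\bar\xi=(\bar t,\bar u)$, be a convex combination of points of $S$. Let $v\le s^2$ be the weighted mean of $\|\xi-\bar\xi\|^2$. Taylor's formula gives $v/2\le\bar h-g(\bar\xi)\le v$.

For $k\ge3$, Jensen's inequality for $Tt^2-w(t)$ gives $\|\bar u\|\le w(\bar t)+Tv$. So some $\xi'\in\Omega$ has $\|\xi'-\bar\xi\|\le Tv$. For $k=2$ take $\xi'=\bar\xi$. Put $x'=(\xi',g(\xi'))\in F$. Each original coordinate of $y-x'$ is at least
$$(1/2-T)\,v/\sqrt k-Tv\ge0,$$
and $\|y-x'\|\le(1+2T)v\le2s^2$.

For $k\ge3$ we may take $S=F$. Then $Z$ is the intersection of $\operatorname{conv}F+[0,\infty)^k$ with the nonpositive orthant. □

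For $k\ge3$ the front is clearly connected. Let $o=-e$ be the tip and let $F_r=\{x\in F:t(x)\le r\}$. Note that $F_r\subseteq B(o,2r)$.

**Lemma 8.** *The following hold with universal constants.*

*(a) Let $b$ be zero or a node, let $x\in F$ have $t(x)\ge b$, and let $0<s\le T/2$. Then*
$$\sigma(B(x,s))\ge c\,s\,\min\{s,w(b+s/8)\}^\nu.$$
*In particular, $F$ is nondegenerate.*

*(b) If $r$ is a node and $B$ is any ball of radius $s$, then $\sigma(B\cap F_r)\le C(s+r^3)\,w(r)^\nu$.*

*Proof.* Passing from $\Omega$ to $F$ multiplies distances and measures by factors in $[1,\sqrt2]$.

(a) Let $k\ge3$. The values $t'\in[b+s/8,T]$ with $|t'-t(x)|\le s/4$ form an interval of length at least $s/8$. For each of them the section $\|u\|\le w(t')$ has a point within $s/4$ of $u(x)$. It therefore contains a ball of radius $\min(w(t'),s/8)$ that lies within $s/2$ of $u(x)$. The graph over these balls lies in $B(x,s)$. Integrate over $t'$.

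Let $k=2$, and let $t'\ge b$ be the left end of the component of $\Omega$ containing $t(x)$. If $t(x)-t'\ge s/2$, the measure is at least $s/2$. Otherwise the graph over $I=[t',t'+s/2]\subseteq[0,T]$ lies in $B(x,s)$. The components of $\Omega$ start at the left ends of the intervals $[t_{i+1},t_i]$, and $w\le1$. Hence $|\Omega\cap I|\ge\int_Iw\ge\frac38s\,w(b+s/8)$.

(b) For $k\ge3$ integrate over the sections. For $k=2$, each interval $[t_{i+1},t_i]\subseteq[0,r]$ has length at most $r^3/(2T^2)$, and $\Omega$ occupies at most the fraction $w(r)$ of it. □

**Lemma 9.** *Let $Y$ be an optimal $\Delta_p$-archive of a cusp problem. Then:*

*(a) No archive $Y'$ of the same size has $\mathsf{GD}_p(Y')\le\mathsf{GD}_p(Y)$ and $\mathsf{IGD}_p(Y')<\mathsf{IGD}_p(Y)$. In particular, $Y$ is stable.*

*(b) If $Y$ is not a local minimizer of $\mathsf{IGD}_p$ on $Z^m$, then $\mathsf{GD}_p(Y)=\mathsf{IGD}_p(Y)$.*

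*Proof.* Any $y\in Z\setminus F$ can be brought closer to $F$ by an arbitrarily small move within $Z$. Indeed, let $x\in F$ be nearest to $y$. If $x\le y$, move towards $x$. Otherwise increase a coordinate with $y_i<x_i$.

It follows that no archive has $\mathsf{GD}_p\le\Delta_p^*(m)$ and $\mathsf{IGD}_p<\Delta_p^*(m)$, because after at most one such move both values would be below $\Delta_p^*(m)$. This proves (a) and shows that $\mathsf{IGD}_p(Y)=\Delta_p^*(m)$. If $\mathsf{GD}_p(Y)<\Delta_p^*(m)$, the same holds for all nearby archives, so these have $\mathsf{IGD}_p\ge\Delta_p^*(m)$. This proves (b). □

### 5.2 The Archive Near the Tip

**Lemma 10.** *There is a universal $K$ with the following property. Fix a width $w$ and a number $A>0$. Let $m$ be large and let $r$ be a node with*
$$K\lambda_m\le r^{p+1}w(r/320)^\nu,\qquad r^{p+1}w(r)^\nu\le A\lambda_m.\tag{3}$$
*Let $Y$ be optimal for $\mathsf{IGD}_p$ or for $\Delta_p$. Then, with $N$ and $c$ independent of $m$, $r$ and $Y$:*

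*(a) At most $N$ members have $V(y)\subseteq F_r$.*

*(b) If $Y$ is a local minimizer of $\mathsf{IGD}_p$ on $Z^m$, then $D(Y)\ge c\,r^4$.*

*Proof.* In both cases $Y$ is stable, so Lemma 6 applies. By (3), $r\to0$ as $m\to\infty$. Lemma 8(a) with $b=0$ gives $\sigma(B(z,r/40))\ge cK\lambda_mr^{-p}$ for all $z\in F$, with universal $c$. If $\rho(z)\ge r/10$, then Lemmas 4(a) and 6 bound $K$ by a universal constant. We choose $K$ larger than this constant and obtain
$$\rho<r/10\quad\text{on }F.\tag{4}$$

(a) Put $\omega=w(r)^\nu$ and let $V(y)\subseteq F_r$. By (4), the tip and the point of $F$ over $(r,0)$ have different nearest members. One of these is not $y$, so $\ell(y)\le5r$. Lemmas 4(b) and 6 give $c\lambda_m\le(6r)^p\sigma(W(y))$. By (3),
$$\sigma(W(y))\ge c_1\omega r.\tag{5}$$
Since $\sigma(F_r)\le C\omega r$ by Lemma 8(b), the claim follows.

(b) Let $y$ be a member nearest to the tip. By (4), $V(y)\subseteq B(o,r/5)$, so (5) holds. Put $\tau=1-\|y\|^2\ge0$. The points $(1-\theta)y$ with $0\le\theta\le1$ belong to $Z$. Local minimality implies that $\int_{W(y)}\|x-(1-\theta)y\|^pd\sigma$ has a nonnegative derivative at $\theta=0$. On the unit sphere $2\langle x-y,y\rangle=\tau-\|x-y\|^2$, so
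$$\int_{W(y)}\|x-y\|^{p-2}\big(\tau-\|x-y\|^2\big)\,d\sigma(x)\ge0.\tag{6}$$

Suppose that $\tau\le\gamma^2r^4$, where $0<\gamma<1$. By (5) and Lemma 8(b), there is $c_2>0$ such that, for small $r$, at least half of the measure of $W(y)$ lies outside $B(y,c_2r)$. For small $r$ this part contributes at most $-c_3\omega r^{p+1}$ to (6).

The integrand is positive only in $B(y,\gamma r^2)$. There it is at most $2r^{p-1}$, because $\tau\le2(1-\|y\|)\le2\|x-y\|$. By Lemma 8(b), the positive contribution is at most $C(\gamma+r)\,\omega r^{p+1}$. Neither $c_3$ nor $C$ depends on $\gamma$. For a small fixed $\gamma$ and large $m$ this contradicts (6). Thus $\delta(y)\ge1-\|y\|\ge\tau/2>\gamma^2r^4/2$. □

### 5.3 Polynomial Cusps

The first example shows that the condition $p\le n$ in Theorem 3(a) cannot be weakened. For $k\ge3$ it is a convex semialgebraic problem.

**Theorem 4.** *Let $k\ge2$, $p>n$ and $0<\alpha<1/n-1/p$. If the integer $a$ is large enough, the cusp problem of width $w(t)=Tt^a$ has the following properties for all large $m$.*

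*(a) Every optimal $\mathsf{IGD}_p$-archive satisfies $D(Y)\ge m^{-\alpha}$ and*
$$\Delta_p(Y)\ge c\,m^{1/n-1/p-\alpha}\,\Delta_p^*(m).$$

*(b) No optimal $\Delta_p$-archive is even a local minimizer of $\mathsf{IGD}_p$, and each has $\mathsf{GD}_p=\mathsf{IGD}_p$.*

*Proof.* For $a\ge2$ we have $aT^a\le1$ and $a(a-1)T^{a-2}\le2$, so $w$ is a width. For large $m$ let $r$ be the smallest node satisfying the first inequality in (3). Consecutive nodes have ratio at most $\sqrt2$, so the second inequality holds with a fixed $A$. Moreover,
$$r\ge c\,m^{-(1+p/n)/(p+1+a\nu)}.$$
Choose $a$ so that $4(1+p/n)/(p+1+a\nu)<\alpha$. For large $m$, the bound in Lemma 10(b) then exceeds $m^{-\alpha}$.

Part (a) follows from $\mathsf{GD}_p\ge m^{-1/p}D(Y)$ and Lemma 3. By Theorem 3(b), optimal $\Delta_p$-archives have $D(Y)<m^{-\alpha}$ for large $m$. Lemmas 10(b) and 9(b) now give (b). □

### 5.4 Staircase Cusps

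To match the bounds on the deviation, we use a width that is constant on long stretches.

**Theorem 5.** *Let $k\ge2$ and $p\ge1$, and let $(\varepsilon_m)$ be a positive null sequence. There is a cusp problem for which the following hold for infinitely many $m$.*

*(a) Every optimal $\mathsf{IGD}_p$-archive has $D(Y)\ge\varepsilon_m$. If $p\le n$, so has every optimal $\Delta_p$-archive.*

*(b) If $p>n$, every optimal $\Delta_p$-archive has $D(Y)\ge c\,m^{1/p-1/n}$.*

*Proof.* The numbers $r_j=1000^{-j}T$, $j\ge1$, are nodes. We choose sizes $m_1<m_2<\dots$ successively and define $w_j$ by $r_j^{p+1}w_j^\nu=K\lambda_{m_j}$. With $w_0=1$, take $m_j$ so large that
$$w_j\le\min(w_{j-1},Tr_{j+1}^2),\qquad\varepsilon_{m_j}\le r_j^5 .$$
Put
$$w(t)=\inf_{j\ge1}\big(w_j+T\max(t-r_j,0)^2\big).$$
This is a width. In particular, $Tt^2-w(t)$ is a supremum of convex functions. Since $r_j/320\ge2r_{j+1}$, we have $w=w_j$ on $[r_j/320,r_j]$. Thus (3) holds for $m=m_j$, $r=r_j$ and $A=K$.

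(a) For large $j$, Lemma 10(b) gives $D(Y)\ge c\,r_j^4\ge\varepsilon_{m_j}$. For $p\le n$ apply Theorem 3(a).

(b) We make the sizes $m_j$ grow faster. Fix $\beta$ with
$$\max\Big(\frac1{2n},\ \frac1n-\frac1p\Big)<\beta<\frac{n+p}{n(p+2n-1)}.\tag{7}$$
This is possible because the right side exceeds $1/(2n)$ and equals $\frac1n-\frac{n-1}{n(p+2n-1)}$. Put $s_j=m_j^{-\beta}$. Since $(1+p/n)/\nu>1/n>\beta$, we may require
$$w_j\le s_j\le w_{j-1},\qquad m_j^{1/p-1/n}\le r_j^5 .$$
Whatever $m_j,m_{j+1},\dots$ are, we have
$$w(t)\ge\min\big(w_{j-1},T(t-r_j)^2\big)\quad\text{for }t\ge r_j.\tag{8}$$
For $k=2$, (8) and $w\le T$ give positive lower bounds, independent of these sizes, for the lengths of the finitely many components of $\Omega\cap[r_j,T]$ and of the gaps between them. In this case we also require all these lengths to exceed $3s_j$.

Let $j$ be large, write $m,r,s$ for $m_j,r_j,s_j$, and let $Y$ be an optimal $\Delta_p$-archive. Theorem 3(b) gives $D(Y)\le Cr^5$. By Lemma 10(b), $Y$ is not a local minimizer of $\mathsf{IGD}_p$. Lemmas 9(b) and 3 yield
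$$\sum_{y\in Y}\delta(y)^p=m\,\mathsf{IGD}_p(Y)^p\ge c\,m^{1-p/n}.\tag{9}$$
We show that a bounded number of members carry almost all of this sum.

If $x\in F$ and $t(x)\ge r$, then $\sigma(B(x,s/4))\ge c\,s^{2n-1}$. For $k\ge3$ this follows from (8) and Lemma 8(a) with $b=r$. For $k=2$ it follows from the lengths of the components. By (7), $s^{p+2n-1}/\lambda_m\to\infty$. Lemmas 4(a) and 6 therefore give
$$\rho(x)<s\quad\text{for all }x\in F\text{ with }t(x)\ge r.\tag{10}$$
Every cell is of one of three kinds.

*Cells contained in $\{t\le r\}$.* By Lemma 10(a), their members contribute at most $N\,D(Y)^p$ to (9).

*Cells contained in $\{t\ge r\}$.* By (10), such a cell lies in $B(y,s)$. For $k=2$ it therefore lies in one component of $F$. Suppose $\delta(y)>2s^2$. By Lemma 7, $y\notin\operatorname{conv}V(y)$, and the projection $y'$ of $y$ onto this convex set satisfies $y'\in Z$ and $\delta(y')<\delta(y)$. Every point of $V(y)$ is strictly closer to $y'$ than to $y$, which contradicts Lemma 9(a). So these members contribute at most $m(2s^2)^p$. This is $o(m^{1-p/n})$ by (7).

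*Cells containing points $x,x'$ with $t(x)<r<t(x')$.* Let $z\in F$ lie over $(r,0)$, and let $x_0$ be the point of the lower hemisphere over $(t(x),0)$. Then $\|x-x_0\|\le2w_j\le2s$. By (10),
$$\|x-x'\|\le\rho(x)+\rho(x')\le\|x-z\|+2s,$$
so $\|x'-x_0\|\le\|z-x_0\|+6s$. For the unit vector $v$ pointing from $x_0$ to $z$, this implies $\langle x'-z,v\rangle\le6s$.

The vector $v$ has no $u$-component, and its $t$-component is at least $1/\sqrt2$. The $h$-components of $v$ and $x'-z$ are nonnegative. Hence $t(x')-r\le9s$ and $\|u(x')\|\le w_j+9s\le10s$. Since $\|y-x'\|<s$, we obtain $y\in B(z,21s)$ and $\delta(y)\le s$.

For $q\le s$, the members of this kind with $q/2<\delta(y)\le q$ are $\kappa q/2$-separated by Lemma 5. They lie in $B(z,21s)$ and within $q$ of the unit sphere. A comparison of volumes bounds their number by $C(s/q)^n$. We sum over $q=2^{-i}s$, $i\ge0$. Since $p>n$, the total contribution is at most $Cs^p$, which is $o(m^{1-p/n})$ by (7).

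Inserting the three estimates into (9) gives $N\,D(Y)^p\ge c\,m^{1-p/n}$ for all large $j$. □

## 6 Conclusions

On the quarter circle, optimal $\Delta_2$-archives minimize $\mathsf{IGD}_2$ and approach the front at a polynomial rate. Over all nondegenerate fronts with $k$ objectives, exactly one of the two corresponding properties of $\Delta_p$ can be guaranteed for large archives. For $p\le k-1$ the reduction to $\mathsf{IGD}_p$ is valid, but the deviation obeys no general rate. For $p>k-1$ the worst-case deviation has order exactly $m^{1/p-1/(k-1)}$, but minimizing $\mathsf{IGD}_p$ can miss the optimal $\Delta_p$-value by an unbounded factor. With three or more objectives, convexity of the problem changes neither statement.

The results are asymptotic, and the size from which Theorem 3(a) applies depends on the problem. Our bi-objective examples have infinitely many components, so the lower bounds do not cover connected curves. Degenerate fronts are not covered either. It is open whether the threshold for a front of lower dimension equals that dimension.

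## References

1. Auger, A., Bader, J., Brockhoff, D., Zitzler, E.: Theory of the hypervolume indicator: optimal μ-distributions and the choice of the reference point. In: FOGA 2009, pp. 87–102. ACM (2009)
2. Schütze, O., Esquivel, X., Lara, A., Coello Coello, C.A.: Using the averaged Hausdorff distance as a performance measure in evolutionary multiobjective optimization. IEEE Trans. Evol. Comput. **16**(4), 504–522 (2012)
3. Rudolph, G., Schütze, O., Grimme, C., Domínguez-Medina, C., Trautmann, H.: Optimal averaged Hausdorff archives for bi-objective problems: theoretical and numerical results. Comput. Optim. Appl. **64**(2), 589–618 (2016)
4. Rudolph, G., Schütze, O., Trautmann, H.: On the closest averaged Hausdorff archive for a circularly convex Pareto front. In: EvoApplications 2016, Part II. LNCS, vol. 9598, pp. 42–55. Springer (2016)
5. Tanabe, R., Ishibuchi, H.: An analysis of quality indicators using approximated optimal distributions in a three-dimensional objective space. arXiv:2009.12788 (2020)
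6. Graf, S., Luschgy, H.: Foundations of Quantization for Probability Distributions. Lecture Notes in Mathematics, vol. 1730. Springer (2000)
7. Aydın, A.D.: Asymptotics of the quantization problem on metric measure spaces. arXiv:2503.18779 (2025)
8. Gruber, P.M.: Optimum quantization and its applications. Adv. Math. **186**(2), 456–497 (2004)
9. Graf, S., Luschgy, H., Pagès, G.: The local quantization behavior of absolutely continuous probabilities. Ann. Probab. **40**(4), 1795–1828 (2012)
10. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)
11. Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., Pandit, V.: Local search heuristics for k-median and facility location problems. SIAM J. Comput. **33**(3), 544–562 (2004)
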